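# A projection-type method with a near-optimal number of projections for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many projections onto the feasible set a deterministic method needs to solve a pseudo-monotone variational inequality in a Hilbert space. Suppose that the operator $F$ is pseudo-monotone and $L$-Lipschitz continuous on the whole space, that a solution lies within distance $R$ of the starting point $\varphi_0$, and that $L$ and $R$ are given. We construct a method that reaches residual $\varepsilon$ with $O(LR/\varepsilon)$ projections, up to a factor polylogarithmic in $(LR+\|F\varphi_0\|)/\varepsilon$. The bound for extragradient-type methods is $O((LR/\varepsilon)^2)$. Our method evaluates $F$ polynomially many times, independently of the dimension. We do not bound its work between oracle calls. Three lower bounds for deterministic methods in infinite dimension complete the result. The order $LR/\varepsilon$ for projections cannot be improved. The number of evaluations must remain nearly quadratic. Finally, nearly quadratically many projections are necessary if $F$ is pseudo-monotone only on the feasible set.

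**Keywords** Variational inequality · pseudo-monotonicity · projection complexity · lower bounds · mutual information

**Mathematics Subject Classification** 65K15 · 47J20 · 68Q17 · 90C60

## 1 Introduction

Equilibria of markets and of transportation networks are commonly modelled as variational inequalities (VIs), see [8]. Most iterative methods access a VI in two ways: they evaluate its operator $F$, and they project onto its feasible set $C$. The second operation is often the expensive one. In a capacitated network, for instance, every projection is a quadratic flow problem.

The extragradient method [13] projects twice per iteration. The projection and contraction method [11], Tseng's method [21] and the subgradient extragradient method [3] project onto $C$ once. Thong, Vuong, Anh and Muu [20] asked whether projections can be saved for pseudo-monotone VIs in Hilbert spaces. They proposed an inertial method with one projection per iteration and an $O(1/n)$ rate for the best squared residual. All these savings are constant factors. As far as we know, the best dimension-free bound for Lipschitz pseudo-monotone VIs in the literature is still $O(\varepsilon^{-2})$ projections for residual $\varepsilon$, see also [5]. This leads to the following question: *How many projections does a pseudo-monotone VI require in total?*

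For monotone VIs, anchoring reduces the number of iterations to about $\varepsilon^{-1}$ [7,23]. Separate counts for different oracles have been studied in convex optimization [14,19], and for monotone VIs with smooth functional constraints [22]. These arguments rely on adding convexity or monotonicity inequalities, whereas pseudo-monotonicity is only a sign condition and is not preserved by addition. The cutting-plane method of [1] needs no monotonicity, but its cost depends on the dimension.

In this paper we answer the question for deterministic methods. Let $L$ be the Lipschitz constant of $F$ on the space $H$, and let $R$ bound the initial distance to a solution. Our main result, Theorem 1, shows that $LR/\varepsilon$ projections suffice up to logarithmic factors when $F$ is pseudo-monotone on $H$. By Theorem 2 this order is necessary, even for a monotone affine operator. Thus, apart from logarithms, pseudo-monotone problems require no more projections than monotone ones.

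This gain cannot come from a faster extragradient-type iteration. Theorem 3 shows that nearly $(LR/\varepsilon)^2$ evaluations of $F$ are unavoidable, so the rate in [20, Theorem 2] is optimal up to a squared logarithm. Theorem 4 shows that nearly $(LR/\varepsilon)^2$ projections are unavoidable when $F$ is pseudo-monotone on $C$ only. The behaviour of $F$ at infeasible points therefore determines the exponent.

These are results in oracle complexity, in the sense of [17]. Between oracle calls our method optimizes over probability measures, and we make no claim that this can be done efficiently.

Section 2 fixes the model and collects known facts. Section 3 contains the method and its analysis. The lower bounds are proved in Section 4, and Section 5 concludes.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection, $N_C$ for the normal cone and $d(\cdot,C)$ for the distance. For $F:H\to H$, the problem $\mathrm{VI}(F,C)$ asks for $\varphi^*\in C$ with
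$$\langle F\varphi^*,\varphi-\varphi^*\rangle\ge0\quad\forall\varphi\in C.$$

**Definition 1** $F$ is *pseudo-monotone* on a set $X$ if, for all $x,y\in X$,
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0 .$$
By contraposition, it is equivalent to require that, for all $x,y\in X$,
$$\langle Fx,y-x\rangle>0\ \Longrightarrow\ \langle Fy,y-x\rangle>0. \tag{1}$$

**Definition 2** The *residual* of $\varphi\in C$ is $\operatorname{res}(\varphi):=d(0,F\varphi+N_C(\varphi))$. Outside $C$ we set it to $+\infty$.

This agrees with the usual stopping criterion up to constants. Indeed, $\|\varphi-P_C(\varphi-\nu F\varphi)\|\le\nu\operatorname{res}(\varphi)$ for $\nu>0$. Conversely, if $F$ is $L$-Lipschitz and $s=P_C(t-\nu Ft)$, then $\operatorname{res}(s)\le(L+1/\nu)\|t-s\|$.

**Definition 3** A *deterministic method* receives $\varphi_0,L,R,\varepsilon$. It requests finitely many values of $F$ and of $P_C$, and then returns a point. Each request, and the output, may be any function of the earlier answers.

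**Lemma 1** ([4,10]) *Let $X\subset H$ be nonempty, bounded, closed and convex, and let $F$ be continuous. If $F$ is pseudo-monotone on $X$, or if $\dim H<\infty$, then $\mathrm{VI}(F,X)$ has a solution.*

For a set $S$, let $\mathcal P(S)$ denote the finitely supported probability measures on $S$, and let $\mathbb E_\mu$ denote expectation. Suppose that an observation of $z$ has law $W_z$. Put $\mu W:=\mathbb E_\mu W_z$. The *mutual information* is $I(\mu):=\mathbb E_\mu \mathrm{KL}(W_z\|\mu W)\ge 0$, where KL is relative entropy. All logarithms are natural.

**Lemma 2** *The following hold.*

(i) *For every probability measure $Q$, $\ \mathbb E_\mu\mathrm{KL}(W_z\|Q)=I(\mu)+\mathrm{KL}(\mu W\|Q)$.*

(ii) *Appending to the observation a function of $z$ with at most $k$ values increases $I(\mu)$ by at most $\log k$.*

(iii) *For $\bar\mu=(\mu+\mu')/2$ and every event $U$,*
$$I(\bar\mu)\ge\frac{I(\mu)+I(\mu')}2+\frac14\Big(\sqrt{\mu W(U)}-\sqrt{\mu'W(U)}\Big)^2 .$$

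*Proof* Parts (i) and (ii), the concavity of $I$, and the Hellinger bound $\mathrm{KL}(Q'\|Q)\ge(\sqrt{Q'(U)}-\sqrt{Q(U)})^2$ are standard [18]. Applying (i) with $Q=\bar\mu W$ gives
$$I(\bar\mu)-\tfrac12\big(I(\mu)+I(\mu')\big)=\tfrac12\mathrm{KL}(\mu W\|Q)+\tfrac12\mathrm{KL}(\mu'W\|Q).$$
Now (iii) follows from the Hellinger bound and $a^2+b^2\ge(a-b)^2/2$. ∎

## 3 The Algorithm and Complexity Analysis

In this section $F$ is pseudo-monotone and $L$-Lipschitz on $H$, some solution satisfies $\|\varphi^*-\varphi_0\|\le R$, and $0<\varepsilon\le LR$. Put
$$\delta:=\frac{\varepsilon}{100LR},\quad \beta:=\frac\delta8,\quad D:=5\Big(1+\frac{\|F\varphi_0\|}{LR}\Big),\quad N:=\frac D\beta,\quad\Lambda:=\log N,\quad\theta:=N^{-5}.$$
Note that $\beta\le1/800$ and $N\ge4000$. We replace $F$ by $F(\varphi_0+R\,\cdot)/(LR)$ and $C$ by $(C-\varphi_0)/R$. Thus $\varphi_0=0$ and $L=R=1$, and the required residual is $100\delta$.

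The set $C$ enters through the function
$$h(x):=\frac1{2\delta}\,d(x-\delta F0,C)^2+4\delta\|x\|^2 .$$
It is $8\delta$-strongly convex, and its gradient is $(2/\delta)$-Lipschitz. Averaging the two lower bounds that these properties give [2], we obtain
$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\beta\big(\|x'-x\|^2+\|\nabla h(x')-\nabla h(x)\|^2\big). \tag{2}$$
Moreover, $\nabla h(x)=v+8\delta x$, where
$$x=\varphi+\delta(v+F0),\qquad \varphi=P_C(x-\delta F0),\qquad v\in N_C(\varphi). \tag{3}$$
For $c\ge0$, the equation $cx+\nabla h(x)=w$ forces $\varphi=P_C\big(w/(c+8\delta)-\delta F0\big)$. Linear equations then give $v$ and $x$, and hence $h(x)$. So one projection yields the minimizer of $h$. One projection also yields $Jw:=(\mathrm{Id}+\nabla h)^{-1}w$, together with the value and gradient of $h$ at that point.

We shall solve $Fx+\nabla h(x)=0$ approximately. Call $x^*$ a *contact point at level* $\ell$ if
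$$h(x^*)=\ell\quad\text{and}\quad\nabla h(x^*)+gFx^*=0\ \text{ for some }g\in[0,1].$$
The outer method performs bisection on the level.

**Algorithm 1**

***Step 0.*** Let $\hat x$ be the minimizer of $h$. Set $\ell_-:=h(\hat x)$ and $\ell_+:=\ell_-+D^2/\delta$.

***Step 1.*** If $\ell_+-\ell_-\le2\beta^3$, return $P_C(\hat x-\delta F0)$. Otherwise set $\ell:=(\ell_-+\ell_+)/2$, $w:=0$ and $\rho:=2D$.

***Step 2.*** While $\rho>\beta^3/(2D)$, replace $w$ by the output of Algorithm 2 for $(\ell,w,\rho)$, and halve $\rho$.

***Step 3.*** Compute $x=Jw$ and $Fx$. If
$$|h(x)-\ell|\le\beta^3\quad\text{and}\quad\min_{g\in[0,1]}\|\nabla h(x)+gFx\|\le\beta^3, \tag{4}$$
set $\hat x:=x$ and $\ell_-:=\ell$. Otherwise set $\ell_+:=\ell$. Go to ***Step 1***.

The task of Algorithm 2 is to halve a ball known to contain $x^*+\nabla h(x^*)$. Given $(\ell,w,\rho)$, put $x_c:=Jw$ and $y_c:=w-x_c=\nabla h(x_c)$. We use the coordinates $z=(\xi,\eta)\in H\times H$ for the pair
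$$(x,y)=(x_c+\rho\xi,\ y_c+\rho\eta).$$
Define
$$\tilde h(\xi):=\frac{h(x_c+\rho\xi)-h(x_c)-\rho\langle y_c,\xi\rangle}{\rho^2},\qquad a(\xi):=\frac{\ell-h(x_c)-\rho\langle y_c,\xi\rangle}{\rho^2}.$$
Then $\tilde h$ satisfies (2), $\tilde h(0)=0$ and $\nabla\tilde h(0)=0$. The function $a$ is affine and known. For $x'=x_c+\rho\xi'$ we set
$$m(z,\xi'):=a(\xi)-a(\xi')+\langle\eta,\xi'-\xi\rangle=\rho^{-2}\langle y,x'-x\rangle. \tag{5}$$
The initial set of candidates for $(x^*,\nabla h(x^*))$ is
$$Z:=\{z:\ \|z\|\le1,\ 0\le a(\xi)\le1\}.$$

We measure the size of a candidate set with a concave potential. Let $K\ge100$, and let $\mathbf e=(e_1,\dots,e_k)$, $k\ge0$, be an orthonormal list in $H$ with span $V$. The associated observation of $z\in Z$ has two parts:

- the numbers $a(\xi)$, $\langle\xi,\eta\rangle$, $\|z\|^2$, $\langle e_i,\xi\rangle$ and $\langle e_i,\eta\rangle$ for $i\le k$, each rounded down to a multiple of $K^{-2}$;
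- the vector $z+K^{-1/2}\mathcal N$, where $\mathcal N$ is a standard Gaussian vector.

Let $I_{K,\mathbf e}(\mu)$ be the mutual information of this observation for $\mu\in\mathcal P(Z)$. Here $\mathcal N$ is taken in any finite-dimensional subspace containing $\operatorname{supp}\mu$, and the value does not depend on that subspace. Define
$$\psi_{K,\mathbf e}(\mu):=I_{K,\mathbf e}(\mu)+k+K\,\mathbb E_\mu\big[d(\xi,V)^2+d(\eta,V)^2\big],\qquad\psi_K:=\inf_{\mathbf e}\psi_{K,\mathbf e}.$$
Let $\mathcal S$ be the set of integer powers of $2$ in $[\beta/1024,\,8]$. It has at most $4\Lambda$ elements. Put $K_s:=10^5\Lambda/s$ for $s\in\mathcal S$, and $K_0:=\theta^{-3}$. With $\operatorname{Var}\mu:=\min_c\mathbb E_\mu\|z-c\|^2$, define
$$\Psi(\mu):=\operatorname{Var}\mu+\frac1{2000\Lambda}\sum_{s\in\mathcal S\cup\{0\}}\frac{\psi_{K_s}(\mu)}{K_s},\qquad\Phi(S):=\sup_{\mu\in\mathcal P(S)}\Psi(\mu).$$
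Finally, put $\gamma_1:=10^{-14}\beta/\Lambda^3$ and $\gamma_2:=10^{-6}\theta^4/\Lambda$, so that $\gamma_2\le\gamma_1$.

**Algorithm 2**

***Step 0.*** Given $(\ell,w,\rho)$, compute $x_c$, $y_c$ and $h(x_c)$. Set $S:=Z$.

***Step 1.*** If $S=\emptyset$, return $w$. If $\operatorname{diam}S\le1/3$, return $w+\rho(\xi+\eta)$ for some $(\xi,\eta)\in S$. Otherwise choose $\mu\in\mathcal P(S)$ with $\Psi(\mu)\ge\Phi(S)-\gamma_2$.

***Step 2.*** Choose probability measures $\mu_-,\mu_+$ and $t\in\mathbb R$ such that $\mu=(\mu_-+\mu_+)/2$ and, with $\bar\xi:=\mathbb E_{\mu_-}\xi$,
$$m(\cdot,\bar\xi)\le t\ \text{ on }\operatorname{supp}\mu_-,\qquad m(\cdot,\bar\xi)\ge t\ \text{ on }\operatorname{supp}\mu_+. \tag{6}$$
If $t\ge-\beta/64$, go to ***Step 3***. Otherwise go to ***Step 4***.

***Step 3 (one projection).*** Put $\bar\eta:=\mathbb E_{\mu_+}\eta$. From $J(w+\rho(\bar\xi+\bar\eta))$, obtain $p$, $q=\nabla\tilde h(p)$ and $\tilde h(p)$ such that $p+q=\bar\xi+\bar\eta$. Keep in $S$ the points at which *both* of the following are nonpositive:
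$$f_1(z):=\tilde h(p)-a(\xi)+\langle q,\xi-p\rangle+\beta\|z-(p,q)\|^2,$$
$$f_2(z):=a(\xi)-\tilde h(p)+\langle\eta,p-\xi\rangle+\beta\|z-(p,q)\|^2 .$$
Go to ***Step 1***.

***Step 4 (one evaluation).*** Put $\bar x:=x_c+\rho\bar\xi$. Let $u:=F\bar x/\|F\bar x\|$, or $u:=0$ if $F\bar x=0$. Keep in $S$ the points at which *at least one* of the following is nonpositive:
$$f_3(z):=-m(z,\bar\xi)-\beta/128,\qquad f_4(z):=\theta-\langle u,\bar\xi-\xi\rangle .$$
Go to ***Step 1***.

**Remark 1** If $t$ is negative, every candidate in $\operatorname{supp}\mu_-$ predicts, by (1), that $\langle F\bar x,\bar x-x\rangle>0$. These predictions cannot all be right, because $\bar x$ is the mean of the points $x$. So an evaluation discards some candidates, and no projection is spent. If $t$ is almost nonnegative, the two halves of $\mu$ satisfy on average an inequality that takes the place of monotonicity. One projection then makes progress of order $\beta$, up to logarithms.

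**Remark 2** Bounding a number of queries by a potential of the set of consistent candidates is a standard idea in learning theory [15]. The choice of $V$ in $\psi_K$ is an energy-increment argument in the spirit of [9]. Step 2 is modelled on the KKM property of generalized monotone maps [6].

**Lemma 3** *Suppose that $\|\nabla h(x)+gFx\|\le\delta$ for some $g\in[0,1]$. Then*
$$\|x\|\le4\big(1+(1-g)\|F0\|\big).$$
*If $g=1$, then $\operatorname{res}(P_C(x-\delta F0))\le42\delta$.*

*Proof* Use the notation (3). Put $\zeta:=v+8\delta x+gFx$, $b:=1+(1-g)\|F0\|$ and $e:=\|x-\varphi\|$. Then $\|\zeta\|\le\delta$ and
$$e/\delta=\|\zeta-8\delta x+g(F0-Fx)+(1-g)F0\|\le2\|x\|+b .$$
Pseudo-monotonicity and $v\in N_C(\varphi)$ give $\langle gF\varphi+v,\varphi-\varphi^*\rangle\ge0$. On the other hand,
$$gF\varphi+v=-8\delta(\varphi-\varphi^*)+\big[\zeta-8\delta\varphi^*+g(F\varphi-Fx)-8\delta(x-\varphi)\big].$$
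Hence $8\delta\|\varphi-\varphi^*\|\le9\delta+(1+8\delta)e$, and therefore
$$\|x\|\le e+\|\varphi-\varphi^*\|+1\le\frac{17}8+\Big(\frac18+2\delta\Big)\frac e\delta\le\frac{17}8+\frac{2\|x\|+b}6 .$$
This implies $\|x\|\le4b$. If $g=1$, then $\|x\|\le4$ and $e\le9\delta$, so $\|F\varphi+v\|\le e+8\delta\|x\|+\delta\le42\delta$. ∎

In particular, every contact point satisfies
$$\|x^*\|\le D,\qquad\|\nabla h(x^*)\|\le\|Fx^*\|\le D. \tag{7}$$

**Lemma 4** *The splitting (6) exists for every $\mu\in\mathcal P(Z)$.*

*Proof* The probability measures $\nu\le2\mu$ form a nonempty polytope. Apply the finite-dimensional case of Lemma 1 on this polytope to the continuous map
$$\nu\mapsto\big(m(z,\mathbb E_\nu\xi)\big)_{z\in\operatorname{supp}\mu}.$$
We obtain $\mu_-$ that minimizes $\nu\mapsto\mathbb E_\nu m(\cdot,\bar\xi)$ over the polytope, where $\bar\xi=\mathbb E_{\mu_-}\xi$. Put $\mu_+:=2\mu-\mu_-$.

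If $z\in\operatorname{supp}\mu_-$ and $z'\in\operatorname{supp}\mu_+$, a small part of the mass of $\mu_-$ can be moved from $z$ to $z'$ without leaving the polytope. Hence $m(z,\bar\xi)\le m(z',\bar\xi)$. Take for $t$ the maximum of $m(\cdot,\bar\xi)$ on $\operatorname{supp}\mu_-$. ∎

**Lemma 5** *Let $\rho\ge\beta^3/(2D)$. Let $x^*$ be a contact point at level $\ell$, put $y^*:=\nabla h(x^*)$, and suppose that $\|x^*+y^*-w\|\le\rho$. Then the output $w'$ of Algorithm 2 satisfies $\|x^*+y^*-w'\|\le\rho/2$.*

*Proof* Let $z^*=(\xi^*,\eta^*)$ represent $(x^*,y^*)$. Since $\sqrt2/3<1/2$, it suffices to show that $z^*$ always belongs to $S$.

We have $\nabla\tilde h(\xi^*)=\eta^*$ and $\tilde h(\xi^*)=a(\xi^*)$. Convexity gives $0\le a(\xi^*)\le\langle\eta^*,\xi^*\rangle$. Hence $\|z^*\|\le\|\xi^*+\eta^*\|\le1$, and $z^*\in Z$. The inequalities $f_1(z^*)\le0$ and $f_2(z^*)\le0$ are instances of (2) for $\tilde h$. So Step 3 keeps $z^*$.

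Consider Step 4, and suppose that $f_3(z^*)>0$. Since $y^*=-gFx^*$ with $g\in[0,1]$, (5) gives
$$\langle Fx^*,\bar x-x^*\rangle>\rho^2\beta/128 .$$
Put $x:=x^*+\rho\theta u$, so that $\|\bar x-x\|\le3\rho$. By (7) and Lipschitz continuity,
$$\langle Fx,\bar x-x\rangle>\rho^2\Big(\frac\beta{128}-\theta\Big(\frac D\rho+3\Big)\Big)\ge\rho^2\Big(\frac\beta{128}-\frac{3\theta D^2}{\beta^3}\Big)>0 .$$
By (1), $\langle F\bar x,\bar x-x\rangle>0$. Thus $\|u\|=1$ and $\langle u,\bar x-x^*\rangle>\rho\theta$, that is, $f_4(z^*)<0$. ∎

We next show that $\psi_K$ is strictly concave in the directions we need. Call $f$ a *$(\mu,r)$-test* if
$$f(z)=c_0+c_1a(\xi)+c_2\langle\xi,\eta\rangle+c_3\|z\|^2+\langle w_1,\xi\rangle+\langle w_2,\eta\rangle,$$
where $|c_1|,|c_2|,|c_3|\le1$, $\|w_i\|\le3$, and each $w_i$ lies within distance $r$ of $0$, $\mathbb E_\nu\xi$ or $\mathbb E_\nu\eta$ for some probability measure $\nu\le2\mu$.

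**Lemma 6** *Let $K\ge100$.*

(i) *$\psi_K$ is concave on $\mathcal P(Z)$, and $0\le\psi_K\le2K$.*

(ii) *Let $\mu,\mu'\in\mathcal P(Z)$, and let $f$ be a $(\mu,r)$-test or the minimum of two such tests. Suppose that $f\le0$ on $\operatorname{supp}\mu'$, that $\mu\{f\ge s\}\ge\alpha$ for some $s,\alpha>0$, and that*
$$Ks^2\ge128\Big(r^2+\frac{28\log K}K\Big)\log\frac{32}\alpha. \tag{8}$$
*Then*
$$\psi_K\Big(\frac{\mu+\mu'}2\Big)\ge\frac{\psi_K(\mu)+\psi_K(\mu')}2+\frac\alpha{32}.$$

*Proof* (i) Each $\psi_{K,\mathbf e}$ is concave and nonnegative, and hence so is the infimum. Each rounded number takes at most $K^3$ values. By Lemma 2(i), with $Q$ the law of $K^{-1/2}\mathcal N$, the Gaussian part of the observation carries information at most $K/2$. The empty list and Lemma 2(ii) therefore give
$$\psi_K\le K/2+9\log K+K\le2K.$$

(ii) Put $\bar\mu:=(\mu+\mu')/2$. Fix $\tau\in(0,1]$ and choose $\mathbf e$ with $\psi_{K,\mathbf e}(\bar\mu)\le\psi_K(\bar\mu)+\tau$. By (i), $k\le3K$.

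Append to $\mathbf e$ a unit vector $e\perp V$. This raises $I_{K,\mathbf e}+k$ by at most $6\log K+1$. It lowers the last term of $\psi_{K,\mathbf e}$ by $K\,\mathbb E_{\bar\mu}[\langle e,\xi\rangle^2+\langle e,\eta\rangle^2]$. The choice of $\mathbf e$ thus implies
$$\mathbb E_{\bar\mu}\big[\langle e,\xi\rangle^2+\langle e,\eta\rangle^2\big]\le\frac{6\log K+2}K\le\frac{7\log K}K .$$
If $\nu\le2\mu$ is a probability measure, then $\nu\le4\bar\mu$. By Jensen's inequality, $\mathbb E_\nu\xi$ and $\mathbb E_\nu\eta$ have squared distance at most $28K^{-1}\log K$ from $V$. Consequently, every $(\mu,r)$-test satisfies
$$\frac{d(w_1,V)^2+d(w_2,V)^2}K\le\sigma^2:=\frac4K\Big(r^2+\frac{28\log K}K\Big).$$

We estimate the value of a test from the observation of $z$. For the three scalar terms, and for the components of $w_1,w_2$ in $V$, we use the rounded numbers. The resulting error is at most
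$$(3+6\sqrt{3K})K^{-2}\le2/K\le s/4,$$
where the last inequality follows from (8). For the components of $w_1,w_2$ in $V^\perp$ we use $z+K^{-1/2}\mathcal N$ in place of $z$. This adds a centred Gaussian error of variance at most $\sigma^2$. By (8), its modulus reaches $s/4$ with probability at most
$$2e^{-s^2/(32\sigma^2)}\le\alpha/16.$$

Taking the minimum of two estimates if necessary, we obtain a function $\hat f$ of the observation such that, for each $z$, $|\hat f-f(z)|<s/2$ with probability at least $1-\alpha/8$. The event $\{\hat f>s/2\}$ therefore has probability at least $\alpha/2$ under $\mu$, and at most $\alpha/8$ under $\mu'$.

The terms of $\psi_{K,\mathbf e}$ other than $I_{K,\mathbf e}$ are affine in the measure. So Lemma 2(iii) gives
$$\psi_K(\bar\mu)+\tau\ge\frac{\psi_{K,\mathbf e}(\mu)+\psi_{K,\mathbf e}(\mu')}2+\frac\alpha{32}\ge\frac{\psi_K(\mu)+\psi_K(\mu')}2+\frac\alpha{32}.$$
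Let $\tau\to0$. ∎

**Lemma 7** *For every input, Algorithm 2 stops after $O(\Lambda^3/\beta)$ projections and $O(\Lambda N^{20})$ evaluations of $F$.*

*Proof* By Lemma 6(i), $\Psi$ is concave and
$$\operatorname{Var}\mu\le\Psi(\mu)\le\operatorname{Var}\mu+\tfrac1{200}\le2 .$$
If $\operatorname{diam}S>1/3$, some two-point measure on $S$ has variance greater than $1/36$. The measure chosen in Step 1 therefore satisfies
$$\operatorname{Var}\mu\ge\tfrac1{36}-\tfrac1{200}-\gamma_2\ge\tfrac1{64}. \tag{9}$$

Let $S'$ be the set that remains after the next query. We claim that
$$\Psi\Big(\frac{\mu+\mu'}2\Big)\ge\frac{\Psi(\mu)+\Psi(\mu')}2+\gamma\qquad\forall\mu'\in\mathcal P(S'), \tag{10}$$
with $\gamma=\gamma_1$ in Step 3 and $\gamma=\gamma_2$ in Step 4.

The left side of (10) is at most $\Phi(S)$, and $\Psi(\mu)\ge\Phi(S)-\gamma$. So the claim implies $\Phi(S')\le\Phi(S)-\gamma$, unless $S'$ is empty. Step 3 then occurs at most $1+2/\gamma_1$ times, and Step 4 at most $1+2/\gamma_2$ times. It remains to prove (10).

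*Step 3.* Put $\Delta:=p-\bar\xi=\bar\eta-q$. Since $a$ is affine, (6) and (9) give
$$\begin{aligned}
\mathbb E_{\mu_-}f_1+\mathbb E_{\mu_+}f_2&=\mathbb E_{\mu_+}m(\cdot,\bar\xi)+\langle\bar\eta-q,\,p-\bar\xi\rangle+2\beta\,\mathbb E_\mu\|z-(p,q)\|^2\\
&\ge t+\|\Delta\|^2+2\beta\operatorname{Var}\mu\\
&\ge\|\Delta\|^2+\beta/64=:\Gamma .
\end{aligned}$$
As $\mu\ge\mu_\pm/2$, some $f\in\{f_1,f_2\}$ satisfies $\mathbb E_\mu\max\{f,0\}\ge\Gamma/4$.

From $0\le\tilde h(p)\le\langle p,q\rangle$ we get $\|(p,q)\|\le\|p+q\|\le2$, and then $f\le8$ on $Z$. Hence
$$\max\{f,0\}\le\frac\Gamma8+2\sum_{s\in\mathcal S,\ s\ge\Gamma/16}s\,\mathbf 1_{\{f\ge s\}} .$$
Taking expectations, we find $s\in\mathcal S$ such that
$$s\ge\frac\Gamma{16},\qquad\mu\{f\ge s\}\ge\frac{\Gamma}{64\Lambda s}\ge\alpha:=\frac\beta{4096\Lambda s}.$$

Expanding the square shows that the linear coefficients $(w_1,w_2)$ of $f_1$ and $f_2$ are, respectively,
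$$(\bar\eta-\Delta-2\beta p,\ -2\beta q)\qquad\text{and}\qquad(-2\beta p,\ \bar\xi+\Delta-2\beta q).$$
So $f$ is a $(\mu,r)$-test with $r=\|\Delta\|+4\beta$. Since $\beta\le1/800$, we have $r^2\le3\Gamma\le48s$.

For $K=K_s$ we also have $28K^{-1}\log K\le s$ and $\log(32/\alpha)\le4\Lambda$. The right side of (8) is thus at most $128\cdot49s\cdot4\Lambda$, which is less than $10^5\Lambda s=Ks^2$. By Lemma 6, the midpoint gain of $\Psi$ is at least
$$\frac1{2000\Lambda}\cdot\frac s{10^5\Lambda}\cdot\frac{\beta}{32\cdot4096\,\Lambda s}\ge\gamma_1 .$$

*Step 4.* Both $f_3$ and $f_4$ are $(\mu,1)$-tests. On $\operatorname{supp}\mu_-$, (6) gives $f_3\ge\beta/128\ge\theta$. Moreover, $\mathbb E_{\mu_-}f_4=\theta$ and $f_4\le3$, so that $\mu_-\{f_4\ge\theta/2\}\ge\theta/6$.

Hence $f:=\min\{f_3,f_4\}$ satisfies $\mu\{f\ge\theta/2\}\ge\theta/12$. Condition (8) holds with $K=K_0$, $s=\theta/2$ and $\alpha=\theta/12$, because $1/(4\theta)\ge256\log(384/\theta)$. By Lemma 6, the midpoint gain of $\Psi$ is at least $\theta^4/(2000\cdot384\,\Lambda)\ge\gamma_2$. This proves (10). ∎

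We can now prove the main result.

**Theorem 1** *Let $F$ be pseudo-monotone and $L$-Lipschitz continuous on $H$. Suppose that $\mathrm{VI}(F,C)$ has a solution within distance $R$ of $\varphi_0$, and let $0<\varepsilon\le LR$. Put $N=4000(LR+\|F\varphi_0\|)/\varepsilon$. Then Algorithm 1 returns $\varphi\in C$ with $\operatorname{res}(\varphi)\le\varepsilon$ after*
$$O\Big(\frac{LR}\varepsilon\,\log^5N\Big)\ \text{ projections onto }C\qquad\text{and}\qquad O(N^{21})\ \text{ evaluations of }F .$$
*The implied constants are absolute.*

*Proof* There are $O(\Lambda)$ bisection rounds, and each calls Algorithm 2 $O(\Lambda)$ times. The two counts follow from Lemma 7.

We first show that there is never a contact point at level $\ell_+$. By (7) and strong convexity, every contact point has level at most $\min h+D^2/(16\delta)$. So the assertion holds initially.

Suppose that $x^*$ is a contact point at a tested level $\ell$, with multiplier $g$. By (7), $\|x^*+\nabla h(x^*)\|\le2D$. By Lemma 5, Step 2 of Algorithm 1 ends with
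$$\|x^*+\nabla h(x^*)-w\|\le\rho\le\beta^3/(2D).$$
Since $\nabla h$ is monotone, $x=Jw$ satisfies $\|x-x^*\|\le\rho$ and $\|\nabla h(x)-\nabla h(x^*)\|\le\rho$. Hence $|h(x)-\ell|\le2D\rho$ and $\|\nabla h(x)+gFx\|\le2\rho$. Thus (4) holds, and $\ell_+$ is not set to $\ell$. This proves the assertion.

At termination we have $\beta^3<\ell_+-\ell_-\le2\beta^3$. The point $\hat x$ satisfies (4) at level $\ell_-$ for some $g\in[0,1]$; for the initial $\hat x$ take $g=0$. In particular, $\hat x$ lies in the bounded closed convex set $X:=\{h\le\ell_+\}$.

By Lemma 1, $\mathrm{VI}(F,X)$ has a solution $x_+$. Since $\ell_+>\min h$, there is $\lambda\ge0$ with
$$Fx_++\lambda\nabla h(x_+)=0,\qquad\lambda\,(h(x_+)-\ell_+)=0 .$$
Here $\lambda<1$, because otherwise $x_+$ would be a contact point at level $\ell_+$.

Put $\tau:=\big(\|x_+-\hat x\|^2+\|\nabla h(x_+)-\nabla h(\hat x)\|^2\big)^{1/2}$. Pseudo-monotonicity gives $\langle F\hat x,\hat x-x_+\rangle\ge0$. By (4), this implies $\langle\nabla h(\hat x),x_+-\hat x\rangle\ge-\beta^3\tau$. Now (2) yields
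$$3\beta^3\ge h(x_+)-h(\hat x)\ge-\beta^3\tau+\beta\tau^2 .$$
Therefore $\tau\le2\beta$, and so $\|F\hat x+\lambda\nabla h(\hat x)\|\le4\beta$. Finally,
$$F\hat x+\nabla h(\hat x)=\frac{1-\lambda}{1-g\lambda}\big(\nabla h(\hat x)+gF\hat x\big)+\frac{1-g}{1-g\lambda}\big(F\hat x+\lambda\nabla h(\hat x)\big),$$
and both coefficients lie in $[0,1]$. Hence $\|F\hat x+\nabla h(\hat x)\|\le\beta^3+4\beta\le\delta$. By Lemma 3, the output has residual at most $42\delta$, which is less than $\varepsilon$ in the original scale. ∎

**Remark 3** Theorem 1 requires neither weak continuity of $F$ nor weak lower semicontinuity of $\|F(\cdot)\|$. It does use pseudo-monotonicity at points such as $\bar x$ that may lie outside $C$. Theorem 4 shows that this cannot be avoided.

## 4 A Lower Bound Analysis

In this section $H$ is separable and infinite-dimensional, $\varphi_0=0$, and $L,R>0$ and an integer $T\ge1$ are fixed. We use the resisting oracle technique of [16,17], in which the instance is built while the queries are being answered. After adding dummy queries, we may assume that the method makes exactly $T$ queries of the kind being counted. Its output is treated as query number $T+1$.

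The first bound adapts the classical chain construction for linear equations [16] to the projection oracle.

**Theorem 2** *There is a monotone, affine, $L$-Lipschitz operator $F$ with $\|F0\|\le LR$ and the following property. For every deterministic method that knows $F$ and uses at most $T$ projections, there is a subspace $C$ such that $\mathrm{VI}(F,C)$ has a solution of norm $R$ and the output $\varphi$ satisfies*
$$\operatorname{res}(\varphi)\ge\frac{LR}{T+3}.$$

*Proof* Identify $H$ with $\ell^2\times\ell^2$. Put $n:=\lceil T/2\rceil$ and $\alpha:=R/\sqrt{2n+2}$. Fix a unit vector $v_0\in\ell^2$, and let $F(a,b):=L(b,\ \alpha v_0-a)$. For orthonormal $v_0,\dots,v_{2n+1}$, let $C:=A\times B$, where
$$A:=\operatorname{span}\{v_{2j}+v_{2j+1}:0\le j\le n\},\qquad B:=\operatorname{span}\big(\{v_0\}\cup\{v_{2j-1}-v_{2j}:1\le j\le n\}\big).$$
The point $(\alpha\sum_jv_j,\,0)$ is a solution of norm $R$.

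After query $k$, choose $v_k$ orthogonal to the earlier $v_j$ and to both components of queries $1,\dots,k$. Choose any remaining vector orthogonal to the earlier $v_j$ and to all queries. The projection of query $k$ then depends only on $v_0,\dots,v_k$, so the answers are consistent.

We may assume that the output $(a,b)$ lies in $C$. Then $a=\sum_ja_j(v_{2j}+v_{2j+1})$, and $a_n=0$ because $2n+1\ge T+1$. By the Cauchy–Schwarz inequality,
$$\frac{\operatorname{res}(\varphi)^2}{L^2}\ge\|P_B(\alpha v_0-a)\|^2=(\alpha-a_0)^2+\frac12\sum_{j=1}^n(a_{j-1}-a_j)^2\ge\frac{\alpha^2}{2n+2}.$$
Since $2n+2\le T+3$, the bound follows. ∎

The other two bounds use an operator that treats its coordinates in order of priority. Let $n\ge2$. For $x\in\mathbb R^n$, put $S_j(x):=\sum_{i\le j}e^{-x_i}$, with $S_0:=0$, and define
$$\omega_j(x):=\min\{S_j(x),1\}-\min\{S_{j-1}(x),1\},\qquad G(x):=-\min\big\{1,[S_n(x)-1]_+\big\}\frac{\omega(x)}{\|\omega(x)\|},$$
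where $[t]_+:=\max\{t,0\}$. Note that $\omega\ge0$ and $\omega_1>0$.

**Lemma 8** *The operator $G$ has the following properties.*

(i) *It is pseudo-monotone and $4$-Lipschitz on $\mathbb R^n$, and it vanishes at $(\log n,\dots,\log n)$.*

(ii) *If $k\le n-1$ and $x_j=0$ for all $j\ge k$, then $\|G(x)\|=1$ and $G_j(x)=0$ for all $j>k$.*

(iii) *If $x\ge0$ and $j\ge2$, then $|G_j(x)|\le3x_{j-1}$.*

*Proof* (i) Extend $S_t$ to $t\in[0,n]$ by linear interpolation in $t$. Then $S_t(x)$ is convex in $x$ and strictly increasing in $t$. If $S_n(x)>1$, let $t(x)$ be the solution of $S_t(x)=1$. With $t=t(x)$ held fixed, $\nabla S_t(x)=-\omega(x)$, which is a positive multiple of $G(x)$.

Suppose that $\langle G(x),y-x\rangle>0$. Then $S_n(x)>1$, and convexity gives $S_{t(x)}(y)>1$. Hence $S_n(y)>1$ and $t(y)<t(x)$, so that $S_{t(y)}(x)<1=S_{t(y)}(y)$. By convexity again, $\langle G(y),x-y\rangle<0$. This proves (1).

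The map $G$ is locally Lipschitz and piecewise smooth. On the region $S_{j-1}<1<S_j$ we have $\omega_i=e^{-x_i}$ for $i<j$, $\omega_j=1-S_{j-1}$, and $\omega_i=0$ for $i>j$. The derivative of $\omega$ along a unit vector $v$ therefore has squared norm
$$\sum_{i<j}\omega_i^2v_i^2+\Big(\sum_{i<j}\omega_iv_i\Big)^2\le2\|\omega\|^2 .$$
So the derivative of $\omega/\|\omega\|$ has norm at most $\sqrt2$ there. The scalar factor in $G$ vanishes on $\{S_n\le1\}$, and its gradient has norm at most $2$. Thus $\|G'\|\le2+\sqrt2$ almost everywhere, and $G$ is $4$-Lipschitz. At $(\log n,\dots,\log n)$ we have $S_n=1$, so $G$ vanishes there.

(ii) In this case $S_k(x)\ge1$ and $S_n(x)\ge2$.

(iii) We may assume that $x_{j-1}\le1$ and $\omega_j>0$. Then $\omega_{j-1}=e^{-x_{j-1}}$ and $\omega_j\le1-e^{-x_{j-1}}$. Hence $|G_j|\le\omega_j/\omega_{j-1}\le e^{x_{j-1}}-1\le3x_{j-1}$. ∎

**Theorem 3** *Let $C=H$. For every deterministic method that uses at most $T$ evaluations, there is an operator $F$, pseudo-monotone and $L$-Lipschitz on $H$ and with a zero of norm $R$, such that the output $\varphi$ satisfies*
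$$\operatorname{res}(\varphi)=\|F\varphi\|\ge\frac{LR}{4\sqrt{T+2}\,\log(T+2)} .$$

*Proof* Put $n:=T+2$. By scaling, we may assume that $L=4$ and $R=\sqrt n\log n$. Let $U:\mathbb R^n\to H$ have orthonormal columns $v_1,\dots,v_n$, and put $Fx:=UG(U^*x)$. By Lemma 8(i), $F$ has the required properties.

After query $k$, choose $v_k$ orthogonal to the earlier columns and to queries $1,\dots,k$. Choose $v_n$ orthogonal to the other columns and to all queries. By Lemma 8(ii), the value of $F$ at query $k\le T+1$ depends only on $v_1,\dots,v_k$ and has norm $1$. In particular, $\|F\varphi\|=1$. ∎

**Theorem 4** *There is an $L$-Lipschitz operator $F:H\to H$ with the following property. For every deterministic method that knows $F$ and uses at most $T$ projections, there is a closed convex cone $C$ such that $F$ is pseudo-monotone on $C$, $F$ has a zero of norm $R$ in $C$, and the output $\varphi$ satisfies*
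$$\operatorname{res}(\varphi)\ge\frac{LR}{6\sqrt{T+3}\,\log(T+3)} .$$

*Proof* Put $n:=T+3$. By scaling, we may assume that $L=3$ and $R=\sqrt{2n}\log n$. Identify $H$ with $(\ell^2)^n\times(\ell^2)^n$, and fix a unit vector $v_1\in\ell^2$. For each list $\mathbf v=(v_1,\dots,v_{n+1})$ of unit vectors beginning with $v_1$, define
$$\iota_{\mathbf v}x:=\big((x_jv_j)_{j\le n},\ (x_jv_{j+1})_{j\le n}\big),\qquad C_{\mathbf v}:=\iota_{\mathbf v}(\mathbb R^n_+).$$
Note that $\|\iota_{\mathbf v}x\|=\sqrt2\|x\|$. On the union of all these cones, put
$$F(\iota_{\mathbf v}x):=\big((G_j(x)v_j)_{j\le n},\ 0\big).$$

For unit vectors $v,v'$ we have $\|cv-c'v'\|^2=(c-c')^2+cc'\|v-v'\|^2$. Together with Lemma 8(i) and (iii), this gives
$$\|F(\iota_{\mathbf v}x)-F(\iota_{\mathbf v'}x')\|^2\le16\|x-x'\|^2+9\sum_{j=2}^nx_{j-1}x'_{j-1}\|v_j-v'_j\|^2\le9\|\iota_{\mathbf v}x-\iota_{\mathbf v'}x'\|^2 .$$
So $F$ is well defined and $3$-Lipschitz on the union. By Kirszbraun's theorem [12], a Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant. Fix such an extension.

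For $x\ge0$ and $y\in\mathbb R^n$ we have
$$\langle F(\iota_{\mathbf v}x),\iota_{\mathbf v}y\rangle=\langle G(x),y\rangle. \tag{11}$$
Hence $F$ is pseudo-monotone on every $C_{\mathbf v}$. It also vanishes at the point $\iota_{\mathbf v}(\log n,\dots,\log n)$, which has norm $R$.

The projection of $((a_j),(b_j))$ onto $C_{\mathbf v}$ is $\iota_{\mathbf v}x$, where
$$x_j=\tfrac12\big[\langle a_j,v_j\rangle+\langle b_j,v_{j+1}\rangle\big]_+ .$$
After query $k$, choose $v_{k+1}$ orthogonal to all blocks of queries $1,\dots,k$. Choose the remaining vectors orthogonal to all blocks of all queries. The projection of query $k$ then has $x_j=0$ for $j>k$, and it depends only on $v_1,\dots,v_{k+1}$. So the answers are consistent with $C=C_{\mathbf v}$.

We may assume that the output lies in $C$, say $\varphi=\iota_{\mathbf v}x$. Then $x_j=0$ for $j\ge n-1$, and $\|G(x)\|=1$ by Lemma 8(ii). Since $-G(x)\ge0$, the vector $u:=\iota_{\mathbf v}(-G(x))$ is a feasible direction at $\varphi$, of norm $\sqrt2$. By (11), $\langle F\varphi+y,u\rangle\le-1$ for every $y\in N_C(\varphi)$. Thus $\operatorname{res}(\varphi)\ge1/\sqrt2$, which is the stated bound. ∎

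**Remark 4** For small $\varepsilon$, Theorems 3 and 4 force $T\ge c\,(LR/\varepsilon)^2/\log^2(LR/\varepsilon)$ with an absolute constant $c>0$. Theorem 3 applies to every deterministic scheme that makes a bounded number of evaluations per iteration. So no choice of inertia, anchoring or adaptive step-sizes in such a scheme improves the worst-case $O(1/n)$ rate for the squared residual by more than a factor of order $\log^2n$.

## 5 Conclusions

For operators that are pseudo-monotone and Lipschitz continuous on a Hilbert space, the two oracles of a projection method have different worst-case complexities. Up to logarithmic factors, a deterministic method needs $LR/\varepsilon$ projections, and this many suffice. It needs at least $(LR/\varepsilon)^2$ evaluations, again up to logarithms. If pseudo-monotonicity holds only on the feasible set, the number of projections must be nearly quadratic as well.

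Two questions remain open. We do not know whether one method can attain $LR/\varepsilon$ projections and $(LR/\varepsilon)^2$ evaluations simultaneously, up to logarithms; the exponent $21$ in Theorem 1 has not been optimized. Nor do we know whether the projection bound can be attained with polynomial arithmetic work.

## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
4. Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)
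5. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
6. Daniilidis, A., Hadjisavvas, N.: Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions. J. Optim. Theory Appl. **102**, 525–536 (1999)
7. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Conference on Learning Theory (2020)
8. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
9. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**, 175–220 (1999)
10. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
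11. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
12. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934). For Hilbert spaces see Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. **67**, 83–93 (1945)
13. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody **12**, 747–756 (1976)
14. Lan, G.: Gradient sliding for composite optimization. Math. Program. **159**, 201–235 (2016)
15. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
16. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
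18. Polyanskiy, Y., Wu, Y.: Information Theory: From Coding to Learning. Cambridge University Press, Cambridge (2025)
19. Thekumparampil, K.K., Jain, P., Netrapalli, P., Oh, S.: Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. In: Advances in Neural Information Processing Systems 33 (2020)
20. Thong, D.V., Vuong, P.T., Anh, P.K., Muu, L.D.: A new projection-type method with nondecreasing adaptive step-sizes for pseudo-monotone variational inequalities. Netw. Spat. Econ. **22**, 803–829 (2022)
21. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
22. Wu, Y., Luo, Q., Ouyang, Y.: Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229 (2026)
23. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: International Conference on Machine Learning (2021)
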